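\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short proofs of the characterization of correlation-based measures of concordance and the mixture representation of generalized Gini's gamma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two main theorems of Koike \& Hofert (2023) are derived from two elementary covariance identities. The first theorem determines when Pearson's correlation coefficient of transformed ranks is a measure of concordance. It is proved for all Borel transforms with finite, positive variance, with no continuity assumption. The second theorem represents every generalized Gini's gamma as a unique mixture of correlations of variables with values in $\{-1,0,1\}$. Its uniqueness part is obtained from an explicit formula for the mixing measure. Neither proof uses the representation theory of measures of concordance of degree one. As an application, the known bounds on the compatible set of generalized Gini's gamma are recovered.
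\end{abstract}

\section{Introduction}\label{sec:intro}

A measure of concordance describes how strongly two continuous random variables $X\sim F_X$ and $Y\sim F_Y$ tend to be large together and small together. It depends only on their \emph{copula} $C$, the joint distribution function of the ranks $U=F_X(X)$ and $V=F_Y(Y)$. Spearman's rho, Blomqvist's beta and Gaussian rank correlation all have the form
\begin{align}\label{eq:rho}
\rho_{g_1,g_2}(C)=\rho(g_1(U),g_2(V)),\quad (U,V)\sim C,
\end{align}
where $\rho$ is Pearson's correlation coefficient and $g_1,g_2:(0,1)\to\IR$. This form is useful in higher dimensions, where it restricts the matrices that can arise from pairwise values of the measure (see Hofert \& Koike, 2019). Non-monotone choices of $g_1$ and $g_2$ measure other kinds of dependence (see McNeil, Ne\v{s}lehov\'a \& Smith, 2025).

Koike \& Hofert (2023) established two main results on such representations. Their Theorem~2 says that~\eqref{eq:rho} is a measure of concordance exactly when both transforms can be replaced by the quantile function of one nondegenerate symmetric distribution with finite variance. It assumes that $g_1$ and $g_2$ are left-continuous with a discrete set of discontinuities. Their Theorem~3 says that every \emph{generalized Gini's gamma} is a unique mixture of certain measures of the form~\eqref{eq:rho}, the generalized Blomqvist's betas. We give short, self-contained proofs of both.

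Our first contribution concerns the characterization. The existing proof of necessity builds on Proposition~1 of Hofert \& Koike (2019). It chooses grid cells that avoid the discontinuities, orders two checkerboard copulas by means of supermodular functions, and shrinks the cells to points. A second limit treats the discontinuity points, and Theorem~1 of Hofert \& Koike (2019) then identifies the two distributions. We keep the idea of perturbing the independence copula, but perturb it on the two halves of an arbitrary interval. The resulting inequality says directly that the \emph{primitive} of the transform is midpoint convex, up to sign. The grid, the supermodular comparison and the treatment of discontinuities are no longer needed. The proof therefore covers all Borel transforms for which~\eqref{eq:rho} is defined (see Theorem~\ref{thm:char}).

Our second contribution concerns the mixture representation. The existing proof cuts the diagonals of the unit square into five pieces and takes uniqueness from the characterization of all measures of concordance of degree one by Edwards \& Taylor (2009). We obtain existence from one averaging step. For uniqueness, we evaluate the measure on a one-parameter family of copulas and observe that the derivative in the parameter is twice the survival function of the mixing measure (see Theorem~\ref{thm:mix}). To the best of our knowledge, this formula and the use of midpoint convexity in this problem are new. Remarks~\ref{rem:char} and~\ref{rem:mix} specify which steps come from earlier work.

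The plan of the article is as follows. Section~\ref{sec:moc} contains the axioms and the two identities on which everything rests. Sections~\ref{sec:char} and~\ref{sec:mix} prove the characterization and the mixture representation, independently of each other. Section~\ref{sec:comp} deduces the compatibility bounds, and Section~\ref{sec:concl} concludes.

\section{Measures of concordance and two covariance identities}\label{sec:moc}

Let $\mathcal C_2$ be the set of bivariate copulas, and write $C\preceq C'$ if $C\le C'$ pointwise. The copulas $M(u,v)=\min(u,v)$, $W(u,v)=\max(u+v-1,0)$ and $\Pi(u,v)=uv$ correspond to $V=U$, $V=1-U$ and independence, respectively. Every $C\in\mathcal C_2$ satisfies $W\preceq C\preceq M$, and hence $|C-\Pi|\le M-W$.

Throughout, $U$ and $V$ are standard uniform, and $\kappa(U,V)$ means $\kappa(C)$ for $(U,V)\sim C$. We write $\ip{f}{g}=\int_0^1f(u)g(u)\,\rd u$, and ``a.e.'' refers to Lebesgue measure. We use the axioms of Scarsini (1984) in the form given by Koike \& Hofert (2023).

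\begin{definition}[Measures of concordance]\label{def:moc}
A \emph{measure of concordance} is a map $\kappa:\mathcal C_2\to\IR$ with the following properties, for all copulas involved.
\begin{enumerate}
\item \textbf{(Normalization)} $\kappa(M)=1$.
\item \textbf{(Permutation invariance)} $\kappa(V,U)=\kappa(U,V)$.
\item \textbf{(Reflection symmetry)} $\kappa(U,1-V)=-\kappa(U,V)$.
\item \textbf{(Monotonicity)} $C\preceq C'$ implies $\kappa(C)\le\kappa(C')$.
\item \textbf{(Continuity)} $C_n\to C$ pointwise implies $\kappa(C_n)\to\kappa(C)$.
\end{enumerate}
\end{definition}

Properties~1 and~3 give $\kappa(W)=-1$. Both parts of the next lemma are classical. The densities in Part~2 go back to Sarmanov (1966); see also Lee (1996) and Rodr\'iguez-Lallena \& \'Ubeda-Flores (2004).

\begin{lemma}[Two covariance identities]\label{lem:cov}
\leavevmode
\begin{enumerate}
\item For $(U,V)\sim C$ and $u,v\in[0,1]$,
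\begin{align}\label{eq:ind}
\Cov(\one_{\{U\le u\}},\one_{\{V\le v\}})=(C-\Pi)(u,v).
\end{align}
\item Let $\phi,\psi:(0,1)\to[-1,1]$ be Borel functions with integral zero. Then
\begin{align*}
C_{\phi,\psi}(u,v)=uv+\int_0^u\phi(x)\,\rd x\int_0^v\psi(y)\,\rd y
\end{align*}
is a copula. For $(U,V)\sim C_{\phi,\psi}$ and square-integrable $f$ and $g$,
\begin{align}\label{eq:test}
\Cov(f(U),g(V))=\ip{f}{\phi}\ip{g}{\psi}.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 follows from the definition of covariance. In Part~2, the function $1+\phi(u)\psi(v)$ is nonnegative and integrates to $1$ in each variable. It is thus a density with uniform margins, and its distribution function is $C_{\phi,\psi}$. Integrating $f(u)g(v)$ against it gives $\E[f(U)]\,\E[g(V)]+\ip{f}{\phi}\ip{g}{\psi}$.
\end{proof}

\section{Characterization of correlation-based measures of concordance}\label{sec:char}

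The quantile function $G^{-1}(u)=\inf\{x\in\IR:G(x)\ge u\}$, $u\in(0,1)$, of a distribution function $G$ satisfies $G^{-1}(u)\le x$ if and only if $u\le G(x)$. In particular, $G^{-1}(U)\sim G$. Conversely,
\begin{align}\label{eq:quantile}
\text{if $f:(0,1)\to\IR$ is non-decreasing and $f(U)\sim G$, then $f=G^{-1}$ a.e.}
\end{align}
Indeed, for every rational $x$, the sets $\{f\le x\}$ and $\{G^{-1}\le x\}$ are initial segments of $(0,1)$ of the same length $G(x)$, so they differ in at most one point.

Apart from basic integration theory, we use two textbook facts. First, a continuous function $H$ on $[0,1]$ with $H(a)+H(b)\ge2H(\frac{a+b}{2})$ for all $a,b$ is convex (Jensen, 1906), and so has a finite, non-decreasing left derivative $H'_-$ on $(0,1)$. Second, if $g$ is integrable, then $t\mapsto\int_0^tg(u)\,\rd u$ has derivative $g$ a.e.\ (Lebesgue's differentiation theorem).

\begin{definition}[Concordance-inducing distributions]
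Let $\mathcal G$ be the set of distribution functions that have finite, positive variance and are symmetric about their mean. For $G\in\mathcal G$, write $\rho_{G^{-1}}=\rho_{G^{-1},G^{-1}}$.
\end{definition}

\begin{theorem}[Characterization for Borel transforms]\label{thm:char}
Let $g_1,g_2:(0,1)\to\IR$ be Borel functions for which~\eqref{eq:rho} is defined, that is, $g_1(U)$ and $g_2(U)$ have finite, positive variance. Then $\rho_{g_1,g_2}$ is a measure of concordance if and only if $\rho_{g_1,g_2}=\rho_{G^{-1}}$ for some $G\in\mathcal G$.
\end{theorem}

\begin{proof}
To show sufficiency, let $\kappa=\rho_{G^{-1}}$, where we may assume that $G\in\mathcal G$ has mean $0$ and variance $1$. Properties~1 and~2 are clear. By symmetry of $G$, Statement~\eqref{eq:quantile} applies to $f(u)=-G^{-1}(1-u)$, which gives Property~3. Next, write
\begin{align*}
G^{-1}(U)=\int_\IR\bigl(\one_{\{x\ge0\}}-\one_{\{U\le G(x)\}}\bigr)\,\rd x,
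\end{align*}
and likewise for $V$. The integrand does not change sign in $x$, and $G$ has a finite second moment, so Fubini's theorem applies. With~\eqref{eq:ind}, it yields Hoeffding's identity
\begin{align*}
\kappa(C)=\int_{\IR^2}(C-\Pi)(G(x),G(y))\,\rd x\,\rd y.
\end{align*}
This gives Property~4. It also gives Property~5 by dominated convergence, since the bound $(M-W)(G(x),G(y))$ has integral $\kappa(M)-\kappa(W)=2$.

To show necessity, suppose that $\kappa=\rho_{g_1,g_2}$ is a measure of concordance. Standardize $g_1(U)$ and $g_2(U)$ to have mean $0$ and variance $1$. Then
\begin{align*}
\E[\{g_1(U)-g_2(U)\}^2]&=2-2\kappa(M)=0,\\
\E[\{g_1(U)+g_2(1-U)\}^2]&=2+2\kappa(W)=0.
\end{align*}
Hence $g=g_1$ satisfies $\kappa=\rho_{g,g}$ and $g(1-u)=-g(u)$ a.e. In particular, the distribution function $G$ of $g(U)$ belongs to $\mathcal G$.

For an interval $I=(a,b)\subseteq(0,1)$ with midpoint $m$, let $h_I=\one_{(m,b)}-\one_{(a,m)}$. This function has integral zero, and $\int_0^uh_I(x)\,\rd x\le0$ for all $u$. Thus $\Pi\preceq C_{h_I,h_J}$ for any two intervals $I$ and $J$, and Property~4 and~\eqref{eq:test} give
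\begin{align*}
0=\kappa(\Pi)\le\kappa(C_{h_I,h_J})=\ip{g}{h_I}\ip{g}{h_J}.
\end{align*}
So the numbers $\ip{g}{h_I}$ are all nonnegative or all nonpositive. Replacing $g$ by $-g$ changes neither $\kappa$ nor $G$, so we may assume the former. In terms of the continuous function $H(t)=\int_0^tg(u)\,\rd u$, this reads
\begin{align*}
H(a)+H(b)-2H\Bigl(\frac{a+b}{2}\Bigr)=\ip{g}{h_{(a,b)}}\ge0,\quad 0\le a<b\le1.
\end{align*}
Therefore $H$ is convex, and $g$ agrees a.e.\ with the non-decreasing function $H'_-$. By~\eqref{eq:quantile}, $g=G^{-1}$ a.e., and thus $\kappa=\rho_{G^{-1}}$.
\end{proof}

\begin{remark}[Relation of Theorem~\ref{thm:char} to earlier work]\label{rem:char}
\leavevmode
\begin{enumerate}
\item Left-continuous functions are Borel, so Theorem~\ref{thm:char} contains Theorem~2 of Koike \& Hofert (2023). The proof also shows that, if $\rho_{g_1,g_2}$ is a measure of concordance, then $g_i=a_i+b_iG^{-1}$ a.e., $i=1,2$, with $b_1b_2>0$. For left-continuous $g_i$ this holds everywhere, because $G^{-1}$ is left-continuous too.
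\item The sufficiency part follows Theorem~1 of Hofert \& Koike (2019), with a derivation of Hoeffding's identity (see Lemma~2 in Lehmann, 1966) included. They also exploit the values at $M$ and $W$, after reducing to monotone transforms, and their checkerboard copulas are of the form $C_{\phi,\psi}$. The simplification comes from using $M$ and $W$ first and then testing with $h_I$, which turns Property~4 into a statement about second differences of $H$.
\end{enumerate}
\end{remark}

\section{Correlation mixture representation of generalized Gini's gamma}\label{sec:mix}

Koike \& Hofert (2023) singled out the following subclass of the measures constructed by Edwards, Mikusi\'nski \& Taylor (2005).

\begin{definition}[Generalized Gini's gamma]\label{def:gini}
A \emph{generalized Gini's gamma} is a measure of concordance of the form
\begin{align*}
\kappa(C)=\frac{\int(C-\Pi)\,\rd\mu}{\int(M-\Pi)\,\rd\mu}.
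\end{align*}
Here $\mu$ is a Borel measure on $(0,1)^2$ that is invariant under the eight symmetries of the square, satisfies $0<\int(M-\Pi)\,\rd\mu<\infty$, and is concentrated on $\Delta=\{(u,v)\in(0,1)^2:v=u\text{ or }v=1-u\}$.
\end{definition}

The measure $\mu$ may be infinite. Nevertheless, $C-\Pi$ is $\mu$-integrable, by invariance and the identity $(M-W)(u,v)=(M-\Pi)(u,v)+(M-\Pi)(u,1-v)$.

For $0<p\le\frac12$, let $G(\cdot\,;p)$ be the distribution with masses $p$, $1-2p$ and $p$ at $-1$, $0$ and $1$. Its quantile function is
\begin{align*}
s_p(u)=G^{-1}(u;p)=1-\one_{\{u\le p\}}-\one_{\{u\le1-p\}}.
\end{align*}
These functions have integral zero and satisfy $\ip{s_p}{s_t}=2\min(p,t)$. \emph{Generalized Blomqvist's beta} is
\begin{align*}
\beta_p(C)=\rho(s_p(U),s_p(V))=\frac{1}{2p}\Cov(s_p(U),s_p(V)),\quad (U,V)\sim C.
\end{align*}

\begin{theorem}[Correlation mixture representation and its inversion]\label{thm:mix}
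For every generalized Gini's gamma $\kappa$, there is exactly one Borel probability measure $\nu$ on $(0,\frac12]$ such that
\begin{align}\label{eq:mix}
\kappa(C)=\int_{(0,\frac12]}\beta_p(C)\,\rd\nu(p)\quad\text{for all }C\in\mathcal C_2.
\end{align}
With $C_t$ denoting the copula with density $1+s_t(u)s_{1/2}(v)$, it is given by the right derivative
\begin{align}\label{eq:inv}
\nu\bigl((t,\tfrac12]\bigr)=\frac12\,\frac{\rd^+}{\rd t}\kappa(C_t),\quad 0<t<\tfrac12.
\end{align}
\end{theorem}

\begin{proof}
To show existence, scale $\mu$ so that $\int(M-\Pi)\,\rd\mu=1$, and let $D=C-\Pi$. For $(u,v)\in\Delta$, put $r=r(u,v)=\min(u,1-u)$. Both $(u,1-u)$ and $(v,1-v)$ equal $(r,1-r)$ up to order. Hence~\eqref{eq:ind} and bilinearity of covariance give
\begin{align*}
D(u,v)+D(1-u,v)+D(u,1-v)+D(1-u,1-v)=\Cov(s_r(U),s_r(V))=2r\,\beta_r(C).
\end{align*}
By invariance, each term on the left has $\mu$-integral $\kappa(C)$, so $\kappa(C)=\int_\Delta\beta_r(C)\,\frac r2\,\rd\mu$. This is~\eqref{eq:mix}, where $\nu$ is the image of the measure $\frac r2\,\rd\mu$ under the map $r$. Taking $C=M$ shows that $\nu$ has total mass $1$.

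To show uniqueness, let $\nu$ be any Borel probability measure satisfying~\eqref{eq:mix}. By~\eqref{eq:test},
\begin{align*}
\beta_p(C_t)=\frac{\ip{s_p}{s_t}\ip{s_p}{s_{1/2}}}{2p}=2\min(p,t),
\end{align*}
and therefore
\begin{align*}
\kappa(C_t)=2\int_{(0,\frac12]}\min(p,t)\,\rd\nu(p)=2\int_0^t\nu\bigl((x,\tfrac12]\bigr)\,\rd x.
\end{align*}
The last integrand is right-continuous, which gives~\eqref{eq:inv}. Thus $\kappa$ determines the survival function of $\nu$, and hence $\nu$ itself.
\end{proof}

\begin{remark}[Relation of Theorem~\ref{thm:mix} to earlier work]\label{rem:mix}
The first assertion is Theorem~3 of Koike \& Hofert (2023). Grouping the four reflections of a point is their idea, and the four-term identity appears in the proof of their Lemma~1. Writing $s_p$ in terms of two indicators reduces that identity to~\eqref{eq:ind}, and averaging over the reflections removes the separate treatment of the center $(\frac12,\frac12)$. Formula~\eqref{eq:inv} replaces their appeal to Edwards \& Taylor (2009); we never use that $\kappa$ determines $\mu$.
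\end{remark}

\begin{example}[Gini's gamma]
For the classical Gini's gamma, the scaled measure $\mu$ is uniform on $\Delta$ with total mass $8$. Its image under $r$ has density $16$ on $(0,\frac12]$. Hence $\nu$ has density $8p$, as found by Koike \& Hofert (2023).
\end{example}

\section{Compatibility bounds for generalized Gini's gamma}\label{sec:comp}

The \emph{compatible set} $\mathcal R_d(\kappa)$ consists of the matrices $(\kappa(U_i,U_j))_{i,j=1}^d$, where $(U_1,\dots,U_d)$ has standard uniform margins. Let $\mathcal P_d$ be the set of symmetric positive semi-definite $d\times d$ matrices with unit diagonal. Let $\mathcal P_d^{\mathrm B}$ be the set of matrices $(\E[\varepsilon_i\varepsilon_j])_{i,j=1}^d$, where each $\varepsilon_i$ is uniform on $\{-1,1\}$. Theorem~\ref{thm:mix} yields Proposition~5 of Koike \& Hofert (2023) without discretizing $\nu$. The construction for the lower bound is that of Huber \& Mari\'c (2015) and Hofert \& Koike (2019).

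\begin{proposition}[Compatibility bounds]
Every generalized Gini's gamma $\kappa$ satisfies $\mathcal P_d^{\mathrm B}\subseteq\mathcal R_d(\kappa)\subseteq\mathcal P_d$.
\end{proposition}

\begin{proof}
Matrices in $\mathcal R_d(\kappa)$ are symmetric with unit diagonal. For $a_1,\dots,a_d\in\IR$, Equation~\eqref{eq:mix} gives
\begin{align*}
\sum_{i,j=1}^da_ia_j\kappa(U_i,U_j)=\int_{(0,\frac12]}\frac1{2p}\,\E\biggl[\Bigl\{\sum_{i=1}^da_is_p(U_i)\Bigr\}^2\biggr]\,\rd\nu(p)\ge0,
\end{align*}
which proves the upper bound. For the lower bound, take $U$ independent of $(\varepsilon_1,\dots,\varepsilon_d)$ and set $U_i=\frac12+\varepsilon_i(U-\frac12)$. Then $U_i$ is standard uniform and $s_p(U_i)=\varepsilon_is_p(U)$ almost surely. Hence $\beta_p(U_i,U_j)=\E[\varepsilon_i\varepsilon_j]$ for every $p$, and~\eqref{eq:mix} gives $\kappa(U_i,U_j)=\E[\varepsilon_i\varepsilon_j]$.
\end{proof}

\section{Conclusion}\label{sec:concl}

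Both main theorems of Koike \& Hofert (2023) follow from the same two steps. Integrating the indicator identity~\eqref{eq:ind} gives the sufficiency part of the characterization and the existence of the mixture. Evaluating the measure on densities $1+\phi(u)\psi(v)$ gives necessity and uniqueness. Along the way, the characterization extends to all Borel transforms with finite, positive variance, and the mixing measure becomes explicit. An exact description of the compatible set of Gini's gamma, which Koike \& Hofert (2023) left open, is not addressed here.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Edwards, H. H., Mikusi\'nski, P., \& Taylor, M. D. (2005). Measures of concordance determined by $D_4$-invariant measures on $(0,1)^2$. \emph{Proceedings of the American Mathematical Society}, 133, 1505--1513.

Edwards, H. H. \& Taylor, M. D. (2009). Characterizations of degree one bivariate measures of concordance. \emph{Journal of Multivariate Analysis}, 100, 1777--1791.

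Hofert, M. \& Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. \emph{ASTIN Bulletin}, 49, 885--918. arXiv:1810.07126.

Huber, M. \& Mari\'c, N. (2015). Multivariate distributions with fixed marginals and correlations. \emph{Journal of Applied Probability}, 52, 602--608.

Jensen, J. L. W. V. (1906). Sur les fonctions convexes et les in\'egalit\'es entre les valeurs moyennes. \emph{Acta Mathematica}, 30, 175--193.

Koike, T. \& Hofert, M. (2023). Matrix compatibility and correlation mixture representation of generalized Gini's gamma. \emph{Canadian Journal of Statistics}, 51, 1111--1125. arXiv:2011.09053.

Lee, M.-L. T. (1996). Properties and applications of the Sarmanov family of bivariate distributions. \emph{Communications in Statistics -- Theory and Methods}, 25, 1207--1222.

Lehmann, E. L. (1966). Some concepts of dependence. \emph{Annals of Mathematical Statistics}, 37, 1137--1153.

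McNeil, A. J., Ne\v{s}lehov\'a, J. G., \& Smith, A. D. (2025). Measures and models of non-monotonic dependence. arXiv:2512.10828.

Rodr\'iguez-Lallena, J. A. \& \'Ubeda-Flores, M. (2004). A new class of bivariate copulas. \emph{Statistics \& Probability Letters}, 66, 315--325.

Sarmanov, O. V. (1966). Generalized normal correlation and two-dimensional Fr\'echet classes. \emph{Soviet Mathematics Doklady}, 7, 596--599.

Scarsini, M. (1984). On measures of concordance. \emph{Stochastica}, 8, 201--218.

\endgroup

\end{document}
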